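# Sharp limits on the coverage of confidence bands after the selection of relevant changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the simultaneous confidence bands of Bastian, Basu and Dette for the segment means of a functional time series. The bands have nominal level $1-\alpha$ and are reported for the segments retained by a level-$\beta$ test for jumps larger than a threshold $\Delta$. Assuming Gaussian limits and consistency of the segmentation and the bootstrap, we study the worst case of the limiting probability that all reported bands cover. For fixed means and $\alpha+\beta\le 1/2$, its infimum is exactly $(1-\alpha)(1-\beta)$. If jumps may lie within $O(n^{-1/2})$ of $\Delta$, the infimum tends to zero as the number $m$ of changes grows. It is $\exp\{-\Theta((m/\log m)^{\sqrt2-1})\}$ for segments of equal length and $\exp\{-(2+o(1))\sqrt{m|\log(1-\alpha)|/e}\}$ for arbitrary lengths. For bounded ratios of neighbouring lengths and $\alpha\le1/8$, we also find the least monotone correction, based on the number of reported bands, that restores coverage. It is optimal up to an absolute factor in an explicit tail probability.

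## 1 Introduction

The knee angle of a runner, recorded stride by stride, is a functional time series whose mean changes as the runner tires. Bastian et al. (2024) estimate the change points and use a test at level $\beta$ to keep those with a jump larger than $\Delta$. Bastian et al. (2025) attach simultaneous confidence bands to the retained phases. Their Theorem 1 guarantees asymptotic coverage at least $1-\alpha-\beta$, and exactly $1-\alpha$ if no jump equals $\Delta$.

The quantile of these bands accounts only for the retained phases, and the same data decide which phases are retained. This matters when jumps are close to $\Delta$. Such jumps are to be expected, since in the application $\Delta$ is one third of the total change over the run. In this paper we determine how far the guarantee can be improved, both in its constant and in its uniformity.

**Summary of results.** We observe $X_{n,1},\dots,X_{n,n}\in C[0,1]$ with
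$$X_{n,j}=\mu_{n,i}+\epsilon_{n,j},\qquad \lfloor ns_i\rfloor<j\le\lfloor ns_{i+1}\rfloor,\quad i=0,\dots,m.$$
Here $0=s_0<\dots<s_{m+1}=1$, and the errors are centred and stationary. The segment lengths are $w_i=s_{i+1}-s_i$, and the jumps are
$$\mu_{n,i}-\mu_{n,i-1}=\delta_i+d_i/\sqrt n,\qquad \delta_i,d_i\in C[0,1],\quad\delta_i\neq0 .$$
We call this a *local* model, and a *fixed* model if all $d_i=0$. We always let $n\to\infty$ first, with $m$ fixed.

The procedure selects a set $\hat I\ni0$ of segments and reports the bands $\hat\mu_i\pm\hat q\,\hat\sigma/\sqrt{\hat n_i}$ for $i\in\hat I$. Here $\hat\mu_i$ and $\hat n_i$ are the mean and size of the estimated segment, and $\hat\sigma^2$ estimates the long run variance. The multiplier $\hat q$ is the bootstrap $(1-\alpha)$-quantile of the largest standardized sup-norm error over $\hat I$. (Bastian et al. (2025) print the $(1-\alpha/2)$-quantile. For that choice, replace $\alpha$ by $\alpha/2$ below.) We study the probability that all reported bands are correct,
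$$\lim_{n\to\infty}\mathbb P\Big(\sqrt{\hat n_i}\,\big\|(\hat\mu_i-\mu_{n,i})/\hat\sigma\big\|_\infty\le\hat q\ \text{ for all } i\in\hat I\Big).\tag{1}$$
In a fixed model, a union bound shows that (1) is at least $1-\alpha-\beta$. Under the consistency conditions of Section 2 we prove the following.

1. In fixed models with $\alpha+\beta\le1/2$, the bound can be raised to $(1-\alpha)(1-\beta)$ and no further (Theorem 1).
2. In local models no positive bound holds for all $m$, however small $\beta$ is. We find the order of the logarithm of the worst-case coverage for every bound on the ratios $w_{i-1}/w_i$, and its exact constant for unrestricted lengths (Theorem 2).
3. For bounded ratios, we give a sufficient and a necessary condition under which a multiplier increasing in $|\hat I|$ is valid in all local models. For $m\ge4$ and $\alpha\le1/8$ they differ by an absolute factor (Theorem 3).

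Criterion (1) is the coverage "simultaneous over the selected" of Benjamini et al. (2019), who treat the largest $k$ of $m$ independent estimates. Zrnic and Fithian (2024) obtain such coverage by correcting for all targets that could plausibly have been selected. It is well known that pointwise limits can conceal selection effects (Leeb and Pötscher, 2005). To our knowledge, the sharp bounds below are new, also for scalar data.

The product in Theorem 1 resembles the Gaussian correlation inequality (Royen, 2014; Nakamura and Tsuji, 2025). That inequality does not apply, because the acceptance region of the test is in general neither symmetric nor centred. We use instead a stopped version of the martingale embedding of Eldan and Lehec (2014).

## 2 Worst-case coverage for multiple means

Let $Z_0,\dots,Z_m$ be independent copies of a centred Gaussian element $Z$ of $C[0,1]$ with variance function $\sigma^2>0$. Let $q(a)$ be the upper $a$-quantile of $\|Z/\sigma\|_\infty$, and put
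$$A=-\log(1-\alpha),\qquad a_k=1-e^{-A/k}.$$
Then $q(a_k)$ is the $(1-\alpha)$-quantile of the maximum of $k$ independent copies of $\|Z/\sigma\|_\infty$. For $i\ge1$ define
$$\rho_i^2=\frac{w_{i-1}}{w_{i-1}+w_i},\qquad V_i=\rho_iZ_i-\sqrt{1-\rho_i^2}\,Z_{i-1},$$
$$D_i(v)=\rho_i\sqrt{1-\rho_i^2}\,\max\big\{\operatorname{sign}(\delta_i(t))\,v(t):\ |\delta_i(t)|=\|\delta_i\|_\infty\big\}.$$
Let $c_\beta$ be the $(1-\beta)$-quantile of $\max_iD_i(V_i)$. We call a model *regular* if the following conditions hold.

- **(C1)** The number of changes is estimated consistently, and $\hat n_i/n\to w_i$ and $\|\hat\sigma-\sigma\|_\infty\to0$ in probability. The averages $\bar X_i$ over the true segments satisfy $\|\hat\mu_i-\bar X_i\|_\infty=o_{\mathbb P}(n^{-1/2})$ and $(\sqrt{nw_i}(\bar X_i-\mu_{n,i}))_i\Rightarrow(Z_i)_i$.
- **(C2)** We have $\hat I=\{0\}\cup\{i:\hat T_i>\hat c\}$, where $\hat c\to c_\beta$ in probability and
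$$\hat T_i=\sqrt n\,\Big(\frac{w_{i-1}w_i}{(w_{i-1}+w_i)^{3/2}}+o_{\mathbb P}(1)\Big)\big(\|\hat\mu_i-\hat\mu_{i-1}\|_\infty-\Delta\big)+o_{\mathbb P}(1).$$
- **(C3)** We have $\hat q=q(a_{|\hat I|})+o_{\mathbb P}(1)$.

For fixed models these are the consistency properties on which the bands rest; see Remark 2.1 and Theorems 4.1 and 4.2 of Bastian et al. (2024), and Dette et al. (2020). We take them as hypotheses, so that every loss of coverage below is caused by selection.

For our examples we assume that the implementation satisfies (C1)–(C3) in fixed models whose errors are i.i.d. Gaussian affine functions of $t$ with positive variance. If the $d_i$ lie in the support of the error law, the local model is contiguous to the fixed one. It is then regular too, because contiguity preserves the $o_{\mathbb P}$ statements and the $\bar X_i$ are exactly Gaussian.

Let $p_i$ be the upper tail probability of $\|Z/\sigma\|_\infty$ at the point $\|Z_i/\sigma\|_\infty$. Define selection events by $S_0=\Omega$ and, for $i\ge1$,
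$$S_i=\begin{cases}\Omega,&\|\delta_i\|_\infty>\Delta,\\ \{D_i(V_i+\rho_i\sqrt{w_i}\,d_i)>c_\beta\},&\|\delta_i\|_\infty=\Delta,\\ \emptyset,&\|\delta_i\|_\infty<\Delta.\end{cases}$$
Put $K=\sum_{i=0}^m1_{S_i}$ and
$$\mathcal C=\{p_i>a_K\text{ for every } i\text{ such that }S_i\text{ occurs}\}.$$

**Proposition 1.** *The $p_i$ are independent and uniform on $[0,1]$. In a regular model the limit (1) equals $\mathbb P(\mathcal C)$.*

*Proof.* The maximum of a continuous Gaussian process with positive variance on a compact set has no atoms (Ylvisaker, 1968). This gives the first claim.

The directional derivative of the sup-norm at $\delta_i$ is the maximum appearing in $D_i$. If $\|\delta_i\|_\infty=\Delta$, then (C1) and (C2) therefore give $\hat T_i\Rightarrow D_i(V_i+\rho_i\sqrt{w_i}d_i)$, jointly with the standardized means. Otherwise $\hat T_i\to\pm\infty$. Ties with the critical values have probability zero, so the continuous mapping theorem applies. ∎

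We use two families of Gaussian models. In both, the $w_i$ form a geometric sequence, so that all $\rho_i$ equal a given $\rho\in(0,1)$. Equal lengths correspond to $\rho=1/\sqrt2$. The variables $\xi_j,\xi_j'$ are independent and standard normal.

**Example 1.** Let $\epsilon_j(t)=\xi_j$, and let $\delta_i$ and $d_i$ be constant functions. Then the $Z_i$ are standard normal and $p_i=2\bar\Phi(|Z_i|)$, where $\bar\Phi=1-\Phi$. For $\delta_i=\Delta$ we get $S_i=\{V_i>z_i\}$, and $z_i$ can be prescribed through $d_i$. The choices $\delta_i=\Delta/2$ and $\delta_i=2\Delta$ give $S_i=\emptyset$ and $S_i=\Omega$.

**Example 2.** Let $\epsilon_j(t)=\xi_j+\eta\xi_j'(1-2t)$ with $\eta>0$. Let $\delta_i(t)=\Delta(1-2t)$, and let $d_i$ be a multiple of $1-2t$. Write $Z_i(t)=Z_i'+\eta Z_i''(1-2t)$, and likewise for $V_i$. Then $S_i=\{|V_i'|+\eta V_i''>z\}$, where $z$ can be prescribed.

Fix $\pi\in(0,1)$, take $2\bar\Phi(z)=\pi$, and let $\eta\to0$ and $\rho\to1$. Almost surely, $p_i\to2\bar\Phi(|Z_i'|)$ and $1_{S_i}\to1\{|Z_i'|>z\}$. In the limit, a segment $i\geq1$ is thus selected exactly when $p_i<\pi$. Hence
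$$\mathbb P(\mathcal C)\longrightarrow\sum_{j=0}^m(1-a_{j+1})\binom mj(\pi-a_{j+1})_+^j(1-\pi)^{m-j},\tag{2}$$
with the convention $0^0=1$.

### 2.1 Fixed means

**Theorem 1.** *Let $\alpha+\beta\le1/2$. Every regular fixed model satisfies*
$$\mathbb P(\mathcal C)\ge(1-\alpha)(1-\beta).$$
*There are fixed Gaussian models with $m$ changes and equal segment lengths for which $\mathbb P(\mathcal C)\to(1-\alpha)(1-\beta)$ as $m\to\infty$.*

*Proof.* Let $I=\{0\}\cup\{i:\|\delta_i\|_\infty>\Delta\}$ and $J=\{i:\|\delta_i\|_\infty=\Delta\}$. Put $B=\{z:\|z/\sigma\|_\infty\le q(a_{|I|})\}$. The event $E=\{Z_i\in B\text{ for all }i\in I\}$ has probability $1-\alpha$.

Split $J$ into maximal runs $R$ of consecutive integers, and set
$$\beta_R=\mathbb P\Big(\bigcup_{j\in R}S_j\Big),\qquad F_R=\bigcup_{j\in R}\big(S_j\cap\{Z_j\notin B\}\big).$$
The events of a run $R=\{i,\dots,i'\}$ depend only on $Z_{i-1},\dots,Z_{i'}$. Different runs are therefore independent, also conditionally on $E$. The definition of $c_\beta$ gives $\prod_R(1-\beta_R)\ge1-\beta$. Since $K\ge|I|$,
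$$\mathbb P(\mathcal C)\ge(1-\alpha)\prod_R\big(1-\mathbb P(F_R\mid E)\big).$$

It remains to show that $\mathbb P(F_R\mid E)\le\beta_R$. This is clear if $i-1\notin I$. Otherwise let $G(y)=\mathbb P(\bigcup_{j\in R}S_j\mid Z_{i-1}=y)$. The event $F_R$ is contained in
$$\{Z_i\notin B\}\cup\bigcup_{j\in R,\,j>i}S_j ,$$
which is independent of $Z_{i-1}$ and has probability at most $\alpha+\beta\le1/2$. Thus $\mathbb P(F_R\mid Z_{i-1})\le G(Z_{i-1})\wedge\frac12$. The $D_j$ are convex and continuous, so the complement of $\bigcup_{j\in R}S_j$ is a closed convex set in $(Z_{i-1},\dots,Z_{i'})$. Lemma 1 below yields $\mathbb P(F_R\mid E)\le\mathbb EG(Z_{i-1})=\beta_R$.

For sharpness, take Example 1 with equal lengths, $\delta_i=\Delta$ and $d_i=0$. Then $S_i=\{V_i>z\}$ with a common $z$, and $\mathbb P(K=1)=1-\beta$. Put $\pi=\bar\Phi(z)$. The $S_i$ with odd $i$ are independent, so $(1-\pi)^{m/2}\ge1-\beta$. Hence $m\pi$ stays bounded and $z\to\infty$.

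Distinguishing the cases $K=1$, $2\le K\le L$ and $K>L$ gives
$$\mathbb P(\mathcal C)\le(1-\alpha)(1-\beta+\pi)+m\pi\,\mathbb P(p_1>a_L\mid V_1>z)+m\pi/L .$$
The first term uses the independence of $p_0$ from $S_2,\dots,S_m$. The conditional probability tends to zero, because $Z_1$ and $V_1$ have correlation $1/\sqrt2$. Let $m\to\infty$ and then $L\to\infty$. ∎

Bastian et al. (2025) state their theorem for the bands indexed by $I$ rather than $\hat I$. Those bands all cover on $E$, so in that formulation $\beta$ can be dropped. Theorem 1 shows that it cannot be dropped for the bands that are actually reported.

The lemma used above is a variant of the inequality of Hargé (2004), by which conditioning a Gaussian vector on a symmetric convex set decreases the means of convex functions.

**Lemma 1.** *Let $Y,Y'$ be independent centred Gaussian elements of separable Banach spaces. Let $F$ be a closed convex subset of the product space, and put $G(y)=\mathbb P((y,Y')\notin F)$. If $B$ is closed, convex and symmetric with $\mathbb P(Y\in B)>0$, then*
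$$\mathbb E\big[G(Y)\wedge\tfrac12\,\big|\,Y\in B\big]\le\mathbb EG(Y).$$

*Proof.* First let $Y$ be standard normal in $\mathbb R^d$. We show that, for every even log-concave $h$ with values in $[0,1]$,
$$\mathbb E\big[h(Y)\,(G(Y)\wedge\tfrac12)\big]\le\mathbb Eh(Y)\,\mathbb EG(Y).\tag{3}$$
We may assume that $\mathbb Eh(Y)>0$ and $0<\mathbb EG(Y)<1/2$.

Let $W$ be a Brownian motion with filtration $(\mathcal F_t)$, and let $\mathbb Q$ have density proportional to $h(W_1)$. The continuous martingale $M_t=\mathbb E_{\mathbb Q}[W_1\mid\mathcal F_t]$ starts at $0$ and ends at $W_1$. With $h_t(x)=\mathbb Eh(x+\sqrt{1-t}\,Y)$, we have
$$M_t=W_t+(1-t)\nabla\log h_t(W_t).$$
Its quadratic variation therefore has density $\Sigma_t^2$, where
$$\Sigma_t=\mathrm{Id}+(1-t)\nabla^2\log h_t(W_t)=\operatorname{Cov}_{\mathbb Q}(W_1\mid\mathcal F_t)/(1-t).$$
By Prékopa's theorem $h_t$ is log-concave, so $0\preceq\Sigma_t\preceq\mathrm{Id}$.

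For $t<1$ put $v(t,x)=\mathbb P((x+\sqrt{1-t}\,Y,Y')\notin F)\in(0,1)$. Ehrhard's (1983) inequality states that $\Phi^{-1}$ of the Gaussian measure of a convex set is concave under Minkowski combinations. Hence $g=\Phi^{-1}(v)$ is convex in $x$, and
$$\nabla^2v=\Phi'(g)\,\big(\nabla^2g-g\,\nabla g\nabla g^\top\big)\succeq0\qquad\text{wherever } v\le\tfrac12 .$$
By Itô's formula, $v(t,M_t)$ has drift $\frac12\operatorname{tr}\big((\Sigma_t^2-\mathrm{Id})\nabla^2v\big)$. Stopped when it first reaches $1/2$, it is thus a bounded supermartingale.

Since $F$ is closed, Fatou's lemma gives $\liminf_{t\to1}v(t,M_t)\ge G(W_1)$. The limit of the stopped process is therefore at least $G(W_1)\wedge\frac12$. Its initial value is $\mathbb EG(Y)$, which proves (3).

In general, expand $Y=\sum_l\xi_le_l$ with independent standard normal $\xi_l$. Apply (3) to $(\xi_1,\dots,\xi_d)$, absorbing the rest of the series into $Y'$, and with the even log-concave function $h=\mathbb P(Y\in B\mid\xi_1,\dots,\xi_d)$. Martingale convergence as $d\to\infty$ gives the claim. ∎

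### 2.2 Jumps close to the threshold

For $\rho\in(0,1]$, let $\kappa_m(\rho)$ be the infimum of $\mathbb P(\mathcal C)$ over regular local models with $m$ changes and all $\rho_i\le\rho$. For $\rho<1$ this means $w_{i-1}/w_i\le\rho^2/(1-\rho^2)$. For $\rho=1$ it is no restriction.

**Theorem 2.** *Fix $\alpha,\beta\in(0,1)$.*

*(a) Let $\rho<1$ and $r_m=(m/\log m)^{\rho/(1+\rho)}$. There are $c,C>0$, depending only on $\alpha$ and $\rho$, such that for all large $m$*
$$e^{-Cr_m}\le\kappa_m(\rho)\le e^{-cr_m}.$$
*The upper bound holds in a Gaussian model with all $\rho_i=\rho$.*

*(b) As $m\to\infty$,*
$$\kappa_m(1)=\exp\big\{-(2+o(1))\sqrt{Am/e}\big\}.$$

For equal lengths the exponent in $r_m$ is $\sqrt2-1$.

There are two ways for all reported bands to be correct. Either few segments are selected, or so many are selected that the bands become wide. The proof balances the two.

We need some notation. For standard normal $\xi,\xi'$ with correlation $\rho$, let
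$$\Gamma_\rho(u,v)=\mathbb P\big(\bar\Phi(\xi)\le u,\ \bar\Phi(\xi')\le v\big).$$
Let $\mathbb P_k$ be $\mathbb P$ conditioned on $\{p_i>a_k\text{ for all }i\}$, an event of probability $e^{-A(m+1)/k}$. Let $\mathbb P_\infty=\mathbb P$. The $Z_i$ are independent under every $\mathbb P_k$. For $\theta\in(0,1)$, the expected number of unlikely selections is
$$\lambda_{k,\theta}=\sum_{i:\ \mathbb P_k(S_i)\le\theta}\mathbb P_k(S_i).$$
Lemmas 2–5, which the proof uses, follow it.

*Proof. Lower bound in (a).* Let $\Lambda=\sum_{i\ge1}\mathbb P(S_i)$. Lemma 4 with $k=\infty$ and $\theta=e^{-A}/6$ gives $\mathbb P(\mathcal C)\ge ce^{-2\Lambda}$. We may therefore assume that $\Lambda\ge C_1r_m$, with $C_1$ chosen below.

Put $k=\lceil\Lambda/4\rceil$. Either the odd or the even indices carry at least half of $\Lambda$, and their selections are independent. Chernoff's bound gives $\mathbb P(K<k)\le e^{-\Lambda/16}$.

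The events $E_i=S_i\cap\{p_i\le a_k\}$ have probability at most $a_k\le A/k\le1/6$ for large $m$. Since $\Lambda a_k/m\le4A/m$, Lemma 2 and Jensen's inequality give
$$\sum_{i=0}^m\mathbb P(E_i)\le a_k+m\,\Gamma_\rho(\Lambda/m,a_k)\le C_2r_m ,$$
where $C_2$ does not depend on $C_1$. If $K\ge k$ and no $E_i$ occurs, then $\mathcal C$ occurs. By Lemma 3,
$$\mathbb P(\mathcal C)\ge e^{-2C_2r_m}-e^{-C_1r_m/16}.$$
Take $C_1=48C_2$.

*Upper bound in (a).* Take Example 1 with $\mathbb P(S_i)=m^{-1/2}$ for odd $i$ and $S_i=\emptyset$ for even $i\ge2$. For $k=\lceil4\sqrt m\rceil$, Chernoff's bound gives $\mathbb P(K>k)\le e^{-\sqrt m}$.

The events $S_i\cap\{p_i\le a_k\}$ with odd $i$ are independent. By Lemma 2, each has probability at least $\Gamma_\rho(m^{-1/2},a_k/2)\ge cr_m/m$. None of them occurs on $\mathcal C\cap\{K\le k\}$. Hence $\mathbb P(\mathcal C)\le e^{-\sqrt m}+e^{-cr_m/2}$, and $r_m=o(\sqrt m)$.

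*Lower bound in (b).* Fix $\varepsilon\in(0,1/10)$. Put $\theta=\varepsilon/\max\{e^A,e^3\lceil1/\varepsilon\rceil\}$ and $k=\lceil\sqrt{eAm}\rceil$.

If $\lambda_{k,\theta}\le k/e$, Lemma 4 gives
$$\mathbb P_k(\mathcal C)\ge c_\theta\exp\Big\{-\frac{k}{e(1-3\varepsilon)}\Big\}.$$
Otherwise Lemma 5 gives, for large $m$,
$$\mathbb P_k(\mathcal C)\ge\mathbb P_k(K\ge k)\ge\tfrac12\exp\{-(1/e+21\varepsilon)k\}.$$
Now $\mathbb P(\mathcal C)\ge e^{-A(m+1)/k}\,\mathbb P_k(\mathcal C)$, and both $A(m+1)/k$ and $k/e$ are asymptotic to $\sqrt{Am/e}$. Let $m\to\infty$ and then $\varepsilon\to0$.

*Upper bound in (b).* Fix $x\in(0,1)$, and use (2) with $m\pi=\lambda:=2x\sqrt{Am/e}$. The term with $j=0$ is at most $e^{-\lambda}$. The term with $j\ge1$ is at most
$$e^{-\lambda}\Big(\frac{e(\lambda-ma_{j+1})_+}{j(1-\pi)}\Big)^j .\tag{4}$$
We have $a_{j+1}\ge A/(j+1+A)$. By the inequality of arithmetic and geometric means,
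$$ma_{j+1}+\frac{x(1-\pi)(j+1+A)}e\ge2\sqrt{x(1-\pi)Am/e}.$$
For large $m$ the right side exceeds $\lambda+1+A$, because $\sqrt x>x$ and $\pi\to0$. The ratio in (4) is then at most $x$ for every $j\ge1$. Hence $\kappa_m(1)\le e^{-\lambda}/(1-x)$. Let $m\to\infty$ and then $x\to1$. ∎

**Lemma 2.** *Let $\rho\in(0,1)$.*

*(i) If $i\ge1$ and $\rho_i\le\rho$, then $\mathbb P(S_i,\ p_i\le a)\le\Gamma_\rho(\mathbb P(S_i),a)$.*

*(ii) The function $\Gamma_\rho$ is increasing and concave in each argument, and $uv\le\Gamma_\rho(u,v)\le u\wedge v$.*

*(iii) Put $g(s)=s^{1/(1+\rho)}|\log s|^{-\rho/(1+\rho)}$. There are $c,C>0$, depending only on $\rho$, such that for small $s$*
$$c\,g(s)\le\Gamma_\rho(\sqrt s,\sqrt s)\le\sup_{uv\le s}\Gamma_\rho(u,v)\le C\,g(s).$$

*Proof.* The pair $(V_i,Z_i)$ consists of two $\rho_i$-correlated copies of $Z$. For such a pair, the noise stability theorem of Borell (1985) states that
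$$\mathbb P(V_i\in E,\ Z_i\in F)\le\Gamma_{\rho_i}\big(\mathbb P(Z\in E),\mathbb P(Z\in F)\big)$$
for all Borel sets $E,F$. It passes from $\mathbb R^d$ to $C[0,1]$ by approximation with cylinder sets. Since $\Gamma_\rho$ increases with $\rho$, this proves (i) and $\Gamma_\rho(u,v)\ge uv$. Concavity holds because $\partial_u\Gamma_\rho=\mathbb P(\bar\Phi(\xi')\le v\mid\bar\Phi(\xi)=u)$ decreases in $u$.

For (iii) we may assume that $uv=s$ and $u\le v$. Write $u=\bar\Phi(x)$ and $v=\bar\Phi(y)$. Then $y\le x$ and $x^2\asymp|\log s|$.

If $y\le\rho x$, then $s\ge cx^{-2}e^{-(1+\rho^2)x^2/2}$. Hence $\Gamma_\rho(u,v)\le u\le C(sx^2)^{1/(1+\rho^2)}=o(g(s))$.

Now let $\rho x<y\le x$. The density of $(\xi,\xi')$ is a constant multiple of $e^{-Q}$, where
$$Q(x,y)=\frac{x^2+y^2}{2(1+\rho)}+\frac{\rho(x-y)^2}{2(1-\rho^2)} .$$
Since $s\asymp x^{-2}e^{-(x^2+y^2)/2}$, we get
$$e^{-Q(x,y)}\asymp x^2g(s)\exp\Big\{-\frac{\rho(x-y)^2}{2(1-\rho^2)}\Big\}.$$
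Both coordinates of $\nabla Q=(x-\rho y,\ y-\rho x)/(1-\rho^2)$ are positive, so Chernoff's bound gives $\Gamma_\rho(u,v)\le e^{-Q(x,y)}$. This suffices if $y\le(1+\rho)x/2$.

Otherwise both coordinates are of order $x$. Bounding $Q$ from below by its tangent plane then gives $\Gamma_\rho(u,v)\le Cx^{-2}e^{-Q(x,y)}$. For the lower bound, take $x=y$ and integrate the density over $[x,x+1/x]^2$. ∎

The next lemma is the local lemma of Erdős and Lovász (1975) for a path.

**Lemma 3.** *Let $P$ be a law under which the $Z_i$ are independent. Let $E_0$ depend only on $Z_0$, and let $E_i$ depend only on $(Z_{i-1},Z_i)$ for $i\ge1$. If $P(E_i)\le p\le1/4$ for all $i$, then*
$$P(\text{no }E_i\text{ occurs})\ge\exp\Big\{-\frac{\sum_iP(E_i)}{1-3p}\Big\}.$$

*Proof.* Let $x_i=P(E_i\mid E_0^c\cap\dots\cap E_{i-1}^c)$. Since $E_i$ is independent of $(E_0,\dots,E_{i-2})$, we have $x_i\le P(E_i)/(1-x_{i-1})$. By induction, $x_i\le P(E_i)/(1-2p)\le2p$. Therefore $-\log(1-x_i)\le x_i/(1-x_i)\le P(E_i)/(1-3p)$. ∎

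**Lemma 4.** *Let $\theta e^A\le1/4$. There is $c_\theta>0$, depending only on $\theta$ and $\alpha$, such that for all $k\in\mathbb N\cup\{\infty\}$*
$$\mathbb P_k(\mathcal C)\ge c_\theta\exp\Big\{-\frac{\lambda_{k,\theta}}{1-3\theta e^A}\Big\}.$$

*Proof.* Let $H=\{i\ge1:\mathbb P_k(S_i)>\theta\}$ and $h=|H|$. Let $T$ consist of $0$ and all indices within distance one of $H$, so that $|T|\le3h+1$. We will make the bands in $T$ cover and suppress all selections outside $T$.

Choose $h_0=h_0(\theta,\alpha)$ such that, for $h\ge h_0$, the number $l=\lfloor\theta h/4\rfloor$ satisfies $l\ge1$ and $a_l\le\theta/4$. For $h<h_0$ put $l=1$. In both cases $|T|/l$ is bounded in terms of $\theta$ and $\alpha$.

Let $P$ be $\mathbb P_k$ conditioned on $\{p_j>a_l\text{ for all }j\in T\}$. Each of these independent conditions has probability at least $e^{-A/l}$. The conditioning event thus has probability at least $e^{-A|T|/l}$, which is bounded below.

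For $i\notin T$ we have $P(S_i)\le e^{A/l}\,\mathbb P_k(S_i)\le\theta e^A$, and $P(S_i)=\mathbb P_k(S_i)$ unless $i-1\in T$. Hence
$$\sum_{i\notin T}P(S_i)\le\lambda_{k,\theta}+|T|\theta(e^{A/l}-1),$$
and the last term is bounded. By Lemma 3, the event $N$ that nothing outside $T$ is selected satisfies
$$P(N)\ge c_\theta'\exp\{-\lambda_{k,\theta}/(1-3\theta e^A)\}.$$

Under $P$, the event $N\cap\{K\ge l\}$ implies $\mathcal C$. This finishes the case $h<h_0$.

If $h\ge h_0$, then $P(S_j)\ge\mathbb P_k(S_j)-2a_l\ge\theta/2$ for $j\in H$. The count $U=\sum_{j\in H}1_{S_j}$ is at most $h$ and has mean at least $\theta h/2$. So $P(U\ge l)\ge\theta/4$. Indices outside $T$ have distance at least two from $H$, so $U$ is independent of $N$. Since $K\ge U$, the claim follows. ∎

**Lemma 5.** *Let $\varepsilon\in(0,1/10)$, $L=\lceil1/\varepsilon\rceil$ and $e^3L\theta\le\varepsilon$. If $k\ge k_0(\varepsilon)$ and $\lambda_{k,\theta}\ge k/e$, then*
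$$\mathbb P_k(K\ge k)\ge\tfrac12\exp\{-(1/e+21\varepsilon)k\}.$$

*Proof.* Consider the indices with $\mathbb P_k(S_i)\le\theta$, and discard the residue class modulo $L$ that contributes least to $\lambda_{k,\theta}$. The number $U\le K$ of remaining selections is a sum of independent block counts $U_b\in\{0,\dots,L\}$. Their means satisfy $\nu_b\le L\theta$ and $\sum_b\nu_b\ge(1-\varepsilon)k/e$.

For $u\in[0,3]$ we have $\mathbb E_ke^{uU_b}\ge1+(e^u-1)\nu_b$ and $(e^u-1)\nu_b\le\varepsilon$. Therefore
$$\psi(u):=\log\mathbb E_ke^{uU}\ge(1-2\varepsilon)(e^u-1)k/e .$$
By convexity, $\psi'(3)\ge\psi(3)/3>(1+\varepsilon)k$. Let $u$ be the smallest point of $[0,3]$ with $M:=\psi'(u)\ge(1+\varepsilon)k$.

Under the law tilted by $e^{uU}$ the blocks remain independent, so $U$ has mean $M$ and variance at most $LM$. By Chebyshev's inequality, the event $|U-M|\le\varepsilon M/(1+\varepsilon)$ has tilted probability at least $1/2$ when $k\ge k_0(\varepsilon)$. On this event $U\ge k$, which settles the case $u=0$.

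If $u>0$, then $M=(1+\varepsilon)k$, and $U\le(1+2\varepsilon)k$ on the same event. Undoing the tilt gives
$$\mathbb P_k(U\ge k)\ge\tfrac12e^{\psi(u)-u(1+2\varepsilon)k}\ge\tfrac12\exp\big\{k\,(e^{u-1}-u-1/e-21\varepsilon)\big\}.$$
Finally, $e^{u-1}\ge u$. ∎

### 2.3 The least correction that restores coverage

Let $a:\{1,\dots,m+1\}\to(0,1)$ be nonincreasing. Consider the same bands with a multiplier that estimates $q(a(|\hat I|))$ consistently, in place of (C3). Proposition 1 then holds with the coverage event
$$\mathcal C_a=\{p_i>a(K)\text{ for every selected } i\}.$$

**Theorem 3.** *Let $m\ge4$ and $\rho\in(0,1)$, and put*
$$b_k=m\,\Gamma_\rho\Big(\frac k{m+1},\,a(k)\Big).$$

*(a) In every regular local model with all $\rho_i\le\rho$, we have $1-\mathbb P(\mathcal C_a)\le6\max_kb_k$.*

*(b) For each $2\le k\le m+1$ there is a local Gaussian model with all $\rho_i=\rho$ in which $1-\mathbb P(\mathcal C_a)\ge e^{-1}(1-e^{-b_k/4})$.*

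*In particular, coverage $1-\alpha$ holds in all these models if $b_k\le\alpha/6$ for all $k$. For $\alpha\le1/8$ it holds only if $b_k\le14\alpha$ for all $k\ge2$.*

*Proof.* (a) Put $b=\max_kb_k$, $\pi_i=\mathbb P(S_i)$, $\Lambda=\sum_{i\ge1}\pi_i$ and $U=K-1$. By Lemma 2(ii), band $0$ fails with probability at most $a(1)\le5b/4$.

For $i\ge1$, let $U_i$ count the selected $j\ge1$ with $|j-i|\ge2$. It is independent of $(Z_{i-1},Z_i)$, and $U-3\le U_i\le U$. On $S_i$ we have $K\ge2+U_i$. Moreover, $2+U_i\ge K':=\max\{2,U-1\}$ always. Conditioning on $U_i$ and using Lemma 2(i), we get
$$\mathbb P\big(S_i,\ p_i\le a(K)\big)\le\mathbb E\,\Gamma_\rho\big(\pi_i,a(2+U_i)\big)\le\mathbb E\,\Gamma_\rho\big(\pi_i,a(K')\big).$$
By concavity in the first argument, the sum of these terms over $i\ge1$ is at most
$$m\,\mathbb E\,\Gamma_\rho\big(\Lambda/m,a(K')\big)\le b\,\mathbb E\max\Big\{1,\frac{5\Lambda}{4K'}\Big\}.$$
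Since $3K'\ge U+3\ge U_i+3\ge U$,
$$\Lambda\,\mathbb E\frac1{K'}\le3\sum_{i\ge1}\pi_i\,\mathbb E\frac1{U_i+3}=3\,\mathbb E\sum_{i\ge1}\frac{1_{S_i}}{U_i+3}\le3 .$$
The total failure probability is thus at most $b\,(5/4+1+15/4)=6b$.

(b) Let $m'=\lceil m/2\rceil$, $j=\min\{k-1,m'\}$ and $\pi=j/m'$. Note that $\pi\ge k/(m+1)$. Take Example 1 with $\mathbb P(S_i)=\pi$ for odd $i$ and $S_i=\emptyset$ for even $i\ge2$. Then $U=K-1$ is binomial with parameters $m'$ and $\pi$.

Put $\omega=\mathbb P(p_1\le a(k)\mid S_1)$. By Lemma 2(ii),
$$j\omega\ge m'\,\Gamma_\rho\big(\pi,a(k)/2\big)\ge b_k/4 .$$
On $\{U\le j\}$ we have $a(K)\ge a(k)$. Independence and the concavity of $x\mapsto1-(1-\omega)^x$ give
$$1-\mathbb P(\mathcal C_a)\ge\mathbb E\big[1-(1-\omega)^U;\ U\le j\big]\ge(1-e^{-j\omega})\,\frac{\mathbb E[U;\ U\le j]}j .$$
The last ratio equals $\mathbb P(\mathrm{Bin}(m'-1,\pi)\le j-1)$. This is $1$ if $j=m'$. Otherwise it is the probability that a $\mathrm{Beta}(j,m'-j)$ variable exceeds its mean. By Grünbaum's (1960) inequality, that probability is at least $1/e$ for every log-concave density.

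The final assertion follows from $-4\log(1-e\alpha)\le14\alpha$ for $\alpha\le1/8$. ∎

## 3 Application to the calibration of the bands

### 3.1 I: A small number of changes

The loss of coverage does not require many changes. Take $\alpha=0.05$ and $\pi=a_2$ in (2). This gives $\kappa_3(1)<0.88$ and $\kappa_{10}(1)<0.74$, whatever the value of $\beta$. For $\alpha=\beta=0.05$, the pointwise guarantee of $0.90$ thus fails to be uniform already with three changes. These two values are approached by designs with very unequal segment lengths.

### 3.2 II: Phases of equal length

Correcting for all segments, with the multiplier $q(a_{m+1})$, is valid after any selection. For a given limit process $Z$ we have $q(a)\sim\sqrt{2\log(1/a)}$ as $a\to0$, so this multiplier grows like $\sqrt{2\log m}$.

Theorem 3 shows how much can be saved when the phases have equal length and $\alpha\le1/8$. The condition $\alpha/6\le b_k\le14\alpha$ determines the multiplier to first order.

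- For fixed $k\ge2$, it says that $\mathbb P(\bar\Phi(\xi')\le a(k)\mid\bar\Phi(\xi)\le k/(m+1))$ stays away from $0$ and $1$. This gives the multiplier $(1+o(1))\sqrt{\log m}$.
- For $k=\lceil m^\gamma\rceil$, the logarithm of $1/\Gamma_\rho$ is asymptotic to the minimum of $Q$ over the corresponding quadrant. Setting this minimum equal to $\log m$ gives
$$q(a(k))\sim\begin{cases}\big(\sqrt\gamma+\sqrt{1-\gamma}\,\big)\sqrt{\log m},&0<\gamma\le1/2,\\[2pt] \sqrt{2\log m},&1/2\le\gamma\le1.\end{cases}$$

Counting the reported phases can therefore shorten the bands asymptotically by at most a factor $\sqrt2$. It saves nothing to first order once $\sqrt m$ phases are reported. These conclusions concern bands centred at the segment averages whose level depends monotonically on $|\hat I|$ alone. We make no claim about procedures that also use the observed distances of the jumps from $\Delta$.

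## References

Bastian, P., Basu, R., and Dette, H. (2024). Multiple change point detection in functional data with applications to biomechanical fatigue data. *Annals of Applied Statistics*, 18:3109–3129.

Bastian, P., Basu, R., and Dette, H. (2025). Uniform confidence bands for joint angles across different fatigue phases. arXiv:2502.08430.

Benjamini, Y., Hechtlinger, Y., and Stark, P. B. (2019). Confidence intervals for selected parameters. arXiv:1906.00505.

Borell, C. (1985). Geometric bounds on the Ornstein–Uhlenbeck velocity process. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 70:1–13.

Dette, H., Kokot, K., and Aue, A. (2020). Functional data analysis in the Banach space of continuous functions. *Annals of Statistics*, 48:1168–1192.

Ehrhard, A. (1983). Symétrisation dans l'espace de Gauss. *Mathematica Scandinavica*, 53:281–301.

Eldan, R. and Lehec, J. (2014). Bounding the norm of a log-concave vector via thin-shell estimates. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 2116, pages 107–122. Springer.

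Erdős, P. and Lovász, L. (1975). Problems and results on 3-chromatic hypergraphs and some related questions. In *Infinite and Finite Sets*, volume II, pages 609–627. North-Holland.

Grünbaum, B. (1960). Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, 10:1257–1261.

Hargé, G. (2004). A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. *Probability Theory and Related Fields*, 130:415–440.

Leeb, H. and Pötscher, B. M. (2005). Model selection and inference: facts and fiction. *Econometric Theory*, 21:21–59.

Nakamura, S. and Tsuji, H. (2025). The Gaussian correlation inequality for centered convex sets and the case of equality. arXiv:2504.04337.

Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East Journal of Theoretical Statistics*, 48:139–145.

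Ylvisaker, D. (1968). A note on the absence of tangencies in Gaussian sample paths. *Annals of Mathematical Statistics*, 39:261–262.

Zrnic, T. and Fithian, W. (2024). Locally simultaneous inference. arXiv:2212.09009.
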